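# Coherence retrieval at a linear rate without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace-regularized coherence retrieval is a least-squares problem over the cone of positive semidefinite matrices. Bao, Barbastathis, Ji, Shen and Zhang proved that their adaptive accelerated proximal gradient method solves it at a linear rate, assuming a rank condition on the measurements and strict complementarity. Without the second assumption that method can be sublinear. We add one restart rule and prove that the resulting method converges linearly on every instance, with neither assumption. The new restart points are signed averages of anchored projected gradient iterates. They cost one extra projected gradient step per iteration and a fixed number of stored matrices. The proof uses no error bound, and it yields a linear rate for every semialgebraic nonexpansive map that has a fixed point.

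## 1. Introduction

The mutual intensity of a partially coherent optical field is represented, after discretization, by a positive semidefinite matrix $X$. *Coherence retrieval* estimates this matrix from noisy intensities $\langle K_m,X\rangle$, where the matrices $K_m\succeq0$ describe the optical system. Bao, Barbastathis, Ji, Shen and Zhang [1] proposed minimizing a trace-regularized least-squares function $f$ over $X\succeq0$. Their solver combines the accelerated proximal gradient (APG) method [4] with a variant of the adaptive restart of [14]. Their main theorem states that the iterates and the objective values converge linearly under two assumptions:

- **(A1)** The matrices $K_m$ have no common null vector.
- **(A2)** Some solution is strictly complementary: $\operatorname{rank}X_\star+\operatorname{rank}\nabla f(X_\star)=N$, where $N$ is the order of the matrices.

Assumption (A2) depends on the unknown solution and excludes natural instances. With noiseless data and no regularization, the gradient vanishes at the solutions, so (A2) fails unless one of them has full rank.

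The role of (A2) is to supply quadratic growth [7], and later linear rates rest on conditions of the same kind. Gradient restart converges linearly for strongly convex problems [2]. For the primal-dual hybrid gradient method in semidefinite programming, uniform local linear convergence is equivalent to metric subregularity [10]. On an arbitrary instance only a Hölder error bound is available [17]. Restart schemes turn such a bound into a polynomial rate [16, 18], and polynomial rates do occur [10, 13]. Long gradient steps give a nearly linear local rate for smooth functions with fourth-order growth [8].

Cutting-plane and interior-point methods need no growth condition. They work with a variable metric or with Newton systems, however, which first-order solvers are designed to avoid.

In this paper we remove both assumptions. We equip the method of [1] with a second restart rule, built from the projected gradient step with a constant step size, and prove linear convergence for all data (Theorem 4.5). The method has to be modified, since the original one can converge as slowly as $k^{-1/2}$ when $N=2$ (Proposition 5.1). The restart points come from a procedure that applies to any semialgebraic nonexpansive map (Theorem 4.4). To our knowledge, no method that uses only evaluations of the map and a fixed number of stored vectors was previously known to converge linearly in this generality.

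Several ingredients are classical. The anchored iteration is Halpern's [9], and the path it follows is Browder's [6]. Proposition 4.2 is a semialgebraic case of the Puiseux theorem with parameters [15]. Extrapolation in a fractional power of a path parameter is used for singular systems of equations [11], and Richardson extrapolation of iterates and of regularization paths is studied in [3]. The iteration on shrinking complex domains in Appendix B follows Neishtadt's technique [12]. Our contribution is to show that a single anchored orbit of length $O(n)$ lies exponentially close to an analytic curve that ends exactly at a solution. One extrapolation along that orbit then gives $n$ correct bits.

Section 2 fixes the model and Section 3 describes the algorithm. Section 4 states the convergence results, Section 5 treats a degenerate example, and Section 6 concludes. The longer proofs are in the appendices.

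## 2. The trace-regularized model

Let $\mathcal S^N$ be the real space of $N\times N$ Hermitian matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the Frobenius norm $\|\cdot\|$. Let $\Pi$ be the projection onto the positive semidefinite cone $\mathcal S^N_+$. The model of [1] is

$$
\min_{X\in\mathcal S^N}\ h(X)=f(X)+\iota_{\mathcal S^N_+}(X),\qquad
f(X)=\tfrac12\|\mathcal A(X)-b\|_2^2+\mu\langle R,X\rangle. \tag{2.1}
$$

Here $\iota$ is the indicator function and $\mathcal A(X)[m]=\langle K_m,X\rangle/\sigma_m$ for $m=1,\dots,M$. The data $K_m\succeq0$, $\sigma_m>0$, $b\in\mathbb R^M$, $R\succeq0$ and $\mu\ge0$ are otherwise arbitrary. We write $\mathcal X_\star$ for the solution set, $h_\star$ for the optimal value, and $L$ for the largest eigenvalue of $\mathcal A^*\mathcal A$.

Fix $\alpha>0$ with $\alpha L\le1$, and define the projected gradient map

$$
T(X)=\Pi\big(X-\alpha\nabla f(X)\big). \tag{2.2}
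$$

**Proposition 2.1.** *The map $T$ is nonexpansive and semialgebraic. Its set of fixed points is $\mathcal X_\star$, and this set is nonempty.*

*Proof.* Both $\Pi$ and $I-\alpha\mathcal A^*\mathcal A$ are nonexpansive. The graph of $\Pi$ is semialgebraic, because $Z=\Pi(Y)$ means $Z\succeq0$, $Z-Y\succeq0$ and $\langle Z,Z-Y\rangle=0$. The equation $X=T(X)$ is the optimality condition of (2.1).

For existence, let $P$ be the orthogonal projector onto the range of $Q=\mu R+\sum_mK_m/\sigma_m$. Each summand is positive semidefinite, so its range lies in that of $Q$. Hence $f(PXP)=f(X)$, and we may restrict the problem to $X=PXP\succeq0$. On this set, $f(X)\le f(0)$ bounds $\mathcal A(X)$ and $\mu\langle R,X\rangle$. It therefore bounds $\langle Q,X\rangle$ and $\operatorname{tr}X$, so the minimum is attained. ∎

## 3. Numerical algorithm

We recall the method of [1] and then describe the additional restart rule.

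### 3.1. The adaptive APG method

The method starts from $X_0=Y_0\succeq0$ and $t_0=1$. At iteration $k$ it selects $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ by a Barzilai–Borwein rule with backtracking, and forms

$$
\hat X=\Pi\big(Y_k-\alpha_k\nabla f(Y_k)\big),\qquad U=Y_k-\hat X,\qquad V=X_k-\hat X.
$$

Fix $\delta,\gamma>0$. If $Y_k=X_k$, the step size is required to satisfy $h(X_k)-h(\hat X)\ge\delta\|V\|^2$, which is always possible when $\alpha_{\min}\le1/(L+\delta)$. If $Y_k\ne X_k$, the trial point is accepted only when

$$
\langle U,V\rangle-\alpha_k\langle\mathcal A(U),\mathcal A(V)\rangle\ge\gamma\|V\|^2.
$$

When this test fails, or more than $k_{\rm maxres}$ iterations have passed since the last restart, the method resets $t_k=1$, $Y_k=X_k$ and repeats the step. After acceptance it sets

$$
X_{k+1}=\hat X,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad Y_{k+1}=X_{k+1}+\frac{t_k-1}{t_{k+1}}(X_{k+1}-X_k).
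$$

Since $\alpha_k^{-1}U-\mathcal A^*\mathcal A(U)\in\partial h(\hat X)$, every completed iteration satisfies

$$
h(X_k)-h(X_{k+1})\ge a\|X_{k+1}-X_k\|^2,\qquad a=\min(\delta,\gamma/\alpha_{\max}). \tag{3.1}
$$

This is part of [1, Lemma A.1]. It is the only property of these iterations that our main theorem uses.

### 3.2. The proposed algorithm

A *run* is specified by an anchor $H\in\mathcal S^N$ and integers $q\ge1$, $\ell\ge2$, $n\ge1$. It uses the weights

$$
\omega_s=\prod_{\substack{r=2n\\ r\ne s}}^{3n}\frac1{1-(r/s)^{1/q}},\qquad s=2n,\dots,3n. \tag{3.2}
$$

**Algorithm 1** (one run).

1. Set $S_{\ell^2n}=H$.
2. For $j=\ell^2n,\dots,3\ell^2n-1$, compute
$$S_{j+1}=\tau_jH+(1-\tau_j)T(S_j),\qquad \tau_j=\ell n/j.$$
3. Return $E(H,q,\ell,n)=\sum_{s=2n}^{3n}\omega_sS_{\ell^2s}$.

A run evaluates $T$ exactly $2\ell^2n$ times, and the sum is accumulated along the way. Every $\tau_j$ lies in $[1/(3\ell),1/\ell]$, whatever the value of $n$. Thus the steps are uniformly contractive, and the $S_j$ need not come close to a solution. The accuracy comes from the weights, which extrapolate to $\tau=0$ in the variable $\tau^{1/q}$.

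Suitable values of $(H,q,\ell)$ depend on the instance, so we find them by a test. Identify $\mathcal S^N$ with $\mathbb R^d$, $d=N^2$, through an orthonormal basis. Fix any enumeration of the triples $(H,q,\ell)$ with $H\in\mathbb Z^d$, $q\ge1$ and $\ell\ge2$.

**Algorithm 2** (generation of restart candidates).

1. Take the next triple $(H,q,\ell)$. Set $n=1$ and $W=E(H,q,\ell,1)$.
2. Compute $W'=E(H,q,\ell,2n)$ and $Z=T(W')$.
3. If
$$\|W'-W\|+\|W'-Z\|\le2^{2-n}, \tag{3.3}$$
release $Z$ as a candidate, set $W\leftarrow W'$ and $n\leftarrow2n$, and go to step 2. Otherwise discard the triple and go to step 1.

The proposed method runs Algorithm 2 alongside the adaptive APG method.

**Algorithm 3** (adaptive APG with extrapolated restarts). Given $X_0\succeq0$, repeat for $k=0,1,\dots$:

1. Complete one iteration of Section 3.1, obtaining $X_{k+1}$.
2. Advance Algorithm 2 by one evaluation of $T$.
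3. If a candidate $Z$ is released, *use* it if $h(Z)<h(X_{k+1})$, or if an earlier candidate from the same triple has been used. Using $Z$ means restarting with $X_{k+1}=Y_{k+1}=Z$ and $t_{k+1}=1$.

**Remark 3.1.** The iterates coincide with those of [1] until a candidate has a smaller objective value. The storage remains $O(N^2+M)$ numbers beyond the data, and no linear system is solved. The weights (3.2) do not depend on the data and take $O(n^2)$ scalar operations per run.

## 4. Convergence analysis

We first bound the error of one run and then deduce the rates of Algorithms 2 and 3.

### 4.1. Notation and definitions

Up to and including Theorem 4.4, $T:\mathbb R^d\to\mathbb R^d$ is *any* nonexpansive semialgebraic map whose fixed point set $\operatorname{Fix}T$ is nonempty. The space $\mathbb C^d$ is the complexification of $\mathbb R^d$, with its Hermitian norm.

For $0<\tau<1$, let $G(\tau,H)$ be the unique solution of

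$$
G=\tau H+(1-\tau)T(G). \tag{4.1}
$$

By the contraction principle with parameters, $G$ is well defined and continuous. Its graph is semialgebraic.

**Definition 4.1.** A pair $(H,q)$ is *regular* if there are $\varrho\in(0,1)$ and a $\mathbb C^d$-valued map $F$, holomorphic near $\{|z|\le\varrho\}\times\{\|u\|\le\varrho\}\subset\mathbb C\times\mathbb C^d$, such that

$$
F(z,u)=G(z^q,H+u)\quad\text{for all real }z\in(0,\varrho]\text{ and real }u\text{ with }\|u\|\le\varrho.
$$

### 4.2. Accuracy of a run

**Proposition 4.2.** *There are an integer $q\ge1$ and a nonzero polynomial $\pi$ on $\mathbb R^d$ such that $(H,q)$ is regular whenever $\pi(H)\ne0$. For every regular pair, $F(0,0)$ is the projection $\bar H$ of $H$ onto $\operatorname{Fix}T$.*

*Proof.* See Appendix A. ∎

**Theorem 4.3.** *Let $(H,q)$ be regular. There is a constant $c_0\ge1$ such that, for all integers $\ell\ge c_0^q$ and $n\ge1$,*

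$$
\|E(H,q,\ell,n)-\bar H\|\le\big(c_0\,\ell^{-1/q}\big)^n.
$$

*In particular, for any fixed $\ell\ge(2c_0)^q$, a run of $2\ell^2n$ evaluations has error at most $2^{-n}$.*

*Proof.* See Appendix B. ∎

**Remark 4.1.** The weights are large, but $\sum_s|\omega_s|\le(25q)^n$ by Lemma B.2. An error of size $\eta$ in each evaluation of $T$ changes each $S_j$ by at most $3\ell\eta$, because $\tau_j\ge1/(3\ell)$. It therefore changes the output by at most $3\ell(25q)^n\eta$. Evaluations accurate to $O(n)$ bits suffice for $n$ correct bits.

### 4.3. Convergence rate analysis

Let $Z^{(k)}$ be the last candidate released by Algorithm 2 within its first $k$ evaluations of $T$.

**Theorem 4.4.** *Let $T$ be nonexpansive and semialgebraic, with a fixed point. Then Algorithm 2 discards only finitely many triples. Let $(H,q,\ell)$ be the final triple, and let $k_0$ be the number of evaluations made before it is taken. There is $\bar Z\in\operatorname{Fix}T$ such that*

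$$
\|Z^{(k)}-\bar Z\|\le8\cdot2^{-(k-k_0)/(10\ell^2)}\qquad\text{for all }k\ge k_0+10\ell^2.
$$

*Proof.* See Appendix C. ∎

We now return to the map (2.2). Our main result has the conclusion of the linear convergence theorem of [1], without (A1) or (A2).

**Theorem 4.5.** *For every instance of (2.1) and every $X_0\succeq0$, the sequence generated by Algorithm 3 converges linearly to a solution $\bar X\in\mathcal X_\star$. That is, there are $c_1,c_2>0$ and $w_1,w_2\in(0,1)$ such that*

$$
h(X_k)-h_\star\le c_1w_1^k\qquad\text{and}\qquad\|X_k-\bar X\|\le c_2w_2^k\qquad\text{for all }k\ge0.
$$

*Proof.* See Appendix C. ∎

**Remark 4.2.** The lattice of anchors serves only to make the method deterministic. If a single anchor is drawn from a distribution with a density, then $\pi(H)\ne0$ almost surely, and it is enough to enumerate $(q,\ell)$.

**Remark 4.3.** Theorem 4.4 also applies to the Douglas–Rachford map of any semidefinite program with a KKT point. That map is nonexpansive and semialgebraic and has a fixed point, regardless of degeneracy.

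## 5. A degenerate example

Take $N=M=2$, $K_1=\operatorname{diag}(1,0)$, $K_2=\operatorname{diag}(0,1)$, $\sigma_1=\sigma_2=1$, $R=I$ and $b=(1+\mu,\mu)$. Up to a constant,

$$
f(X)=\tfrac12(X_{11}-1)^2+\tfrac12X_{22}^2.
$$

The unique solution is $X_\star=\operatorname{diag}(1,0)$, and $\nabla f(X_\star)=0$. Thus (A1) holds and (A2) fails.

Here $\mathcal A\mathcal A^*=I$, so the initial and Barzilai–Borwein step sizes of [1] all equal $1$ (we read an undefined quotient $0/0$ as $1$). Suppose $\alpha_{\min}\le1\le\alpha_{\max}$ and $\delta\le\frac12$, as in [1]. Since $L=1$, no backtracking occurs. The forced restarts keep the momentum coefficients in an interval $[0,\bar\beta]$ with $\bar\beta<1$.

**Proposition 5.1.** *Let $\kappa=2/(1-\bar\beta)$, and let $x_0>0$ satisfy $3\kappa^2x_0^2\le1$. Started from $X_0=\begin{pmatrix}1&x_0\\x_0&x_0^2\end{pmatrix}$, the method of Section 3.1 satisfies*

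$$
\|X_k-X_\star\|\ge(x_0^{-2}+2\kappa k)^{-1/2},\qquad h(X_k)-h_\star\ge\tfrac18(x_0^{-2}+2\kappa k)^{-2}.
$$

*Proof.* See Appendix D. ∎

Similar examples are known for alternating projections [13]. By Theorem 4.5, Algorithm 3 converges linearly on this instance from the same starting point.

## 6. Conclusion

One additional restart rule makes the adaptive APG method of [1] linearly convergent on every instance of trace-regularized coherence retrieval. The argument replaces quadratic growth by the analyticity of a regularization path, which holds for all semialgebraic nonexpansive maps at generic anchors.

As in [1], the constants depend on the instance. Those given by our proof can be very large, and we make no claim about practical speed. Useful bounds on $q$ and $\ell$ for specific optical systems remain to be found.

## References

1. C. Bao, G. Barbastathis, H. Ji, Z. Shen and Z. Zhang, *Coherence retrieval using trace regularization*, arXiv:1706.03963.
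2. C. Bao, L. Chen, J. Li and Z. Shen, *Accelerated gradient methods with gradient restart: global linear convergence*, arXiv:2401.07672.
3. F. Bach, *On the effectiveness of Richardson extrapolation in data science*, SIAM J. Math. Data Sci. 3 (2021).
4. A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. 2 (2009).
5. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
6. F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. 24 (1967).
7. Y. Cui, D. Sun and K.-C. Toh, *On the asymptotic superlinear convergence of the augmented Lagrangian method for semidefinite programming with multiple solutions*, arXiv:1610.00875.
8. D. Davis, D. Drusvyatskiy and L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791.
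9. B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967).
10. X. Jiang, *Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming*, arXiv:2607.08035.
11. A. P. Morgan, A. J. Sommese and C. W. Wampler, *A power series method for computing singular solutions to nonlinear analytic systems*, Numer. Math. 63 (1992).
12. A. I. Neishtadt, *The separation of motions in systems with rapidly rotating phase*, J. Appl. Math. Mech. 48 (1984).
13. H. Ochiai, Y. Sekiguchi and H. Waki, *Analytic formulas for alternating projection sequences for the positive semidefinite cone and an application to convergence analysis*, arXiv:2401.15276.
14. B. O'Donoghue and E. Candès, *Adaptive restart for accelerated gradient schemes*, Found. Comput. Math. 15 (2015).
15. W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math. 32 (1984).
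16. V. Roulet and A. d'Aspremont, *Sharpness, restart and acceleration*, arXiv:1702.03828.
17. J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim. 10 (2000).
18. Y. Wu and B. Grimmer, *A parameter-free restart scheme without logarithmic overheads in sublinear regimes*, arXiv:2605.30502.

## Appendix A. Proof of Proposition 4.2

For $X\in\operatorname{Fix}T$, equation (4.1) gives $\|G-X\|\le\tau\|H-X\|+(1-\tau)\|G-X\|$. Hence

$$
\|G(\tau,H)-X\|\le\|H-X\|. \tag{A.1}
$$

**An algebraic equation.** Let $g$ be one coordinate of $G$. Its graph is semialgebraic and has empty interior, so it lies in the zero set of a nonzero real polynomial $P(\tau,H,t)$ [5, Chapter 2]. We may take $P$ squarefree. Its degree $D$ in $t$ is at least $1$, since a nonzero polynomial in $(\tau,H)$ cannot vanish on an open set. By Gauss's lemma $P$ is squarefree over $\mathbb R(\tau,H)$, so its discriminant in $t$ is a nonzero polynomial.

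Write the product of the leading coefficient and the discriminant as $\tau^eP_1(\tau,H)$, where $P_1(0,\cdot)\not\equiv0$. Fix a real $H$ with $P_1(0,H)\ne0$, and let $q$ be a multiple of $D!$. Choose $r\in(0,1)$ so that $P_1(\tau,H+u)\ne0$ for all complex $|\tau|\le r$ and $\|u\|\le r$.

**A holomorphic branch.** Over $\{0<|\tau|<r\}\times\{\|u\|<r\}$, the polynomial $P(\tau,H+u,\cdot)$ has $D$ simple roots, which are locally holomorphic. The fundamental group of this domain is generated by one loop around $\tau=0$. That loop permutes the roots, and the order of the permutation divides $q$. After substituting $\tau=z^q$, the roots are therefore single-valued holomorphic functions on

$$
\Omega=\{0<|z|<r^{1/q}\}\times\{\|u\|<r\},
$$

and they are distinct at every point. The set of real points of $\Omega$ with $z>0$ is connected, and $g(z^q,H+u)$ is a continuous root there. So it coincides on that set with one of the holomorphic roots, say $\varphi(z,u)$.

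**Extension to $z=0$.** The reciprocal of the leading coefficient equals the discriminant divided by $\tau^eP_1$. Cauchy's bound for the roots of a polynomial thus gives $|\varphi(z,u)|\le C|z|^{-qe}$ on $\Omega$. Consequently

$$
\varphi(z,u)=\sum_{i\ge-qe}\varphi_i(u)z^i,
$$

with holomorphic coefficients $\varphi_i$. For real $u$, the function $\varphi(z,u)$ stays bounded as $z\downarrow0$ by (A.1), so $\varphi_i(u)=0$ for $i<0$. By the identity theorem these coefficients vanish for all $u$. Hence $\varphi$ extends holomorphically across $z=0$.

Take $q$ to be a common multiple of the numbers $D!$ for the $d$ coordinates, and let $\pi$ be the product of their polynomials $P_1(0,\cdot)$. If $\pi(H)\ne0$, then $(H,q)$ is regular with any sufficiently small $\varrho$.

**The endpoint.** For any regular pair, $F(0,0)=\lim_{\tau\downarrow0}G(\tau,H)$, and this is a fixed point by (4.1). The map $I-T$ is monotone, and $(1-\tau)(G-T(G))=\tau(H-G)$. Therefore $\langle H-G,G-X\rangle\ge0$ for every $X\in\operatorname{Fix}T$. Letting $\tau\downarrow0$ shows that $F(0,0)=\bar H$. ∎

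## Appendix B. Proof of Theorem 4.3

Let $F$ and $\varrho$ be as in Definition 4.1. Choose $B\ge1$ such that

$$
\|F(z,u)\|\le B,\qquad\|F(z,u)-F(z,u')\|\le B\|u-u'\| \tag{B.1}
$$

whenever $|z|,\|u\|,\|u'\|\le\varrho$. Put

$$
\lambda=\ell n,\qquad z_j=\tau_j^{1/q}=(\lambda/j)^{1/q},\qquad\psi(z)=z\,(1+z^q/\lambda)^{-1/q},
$$

using the principal branch. Then $\psi(z_j)=z_{j+1}$.

The iterates $S_j$ lag behind the path $G(\tau_j,H)$, and in general the lag is not exponentially small in $n$. The first lemma absorbs it into a corrected curve with the same endpoint.

**Lemma B.1.** *Let $\ell\ge16B/\varrho$ and $n\ge1$. There is a holomorphic map $y$ on $\{|z|<\varrho/2\}$ with $\|y\|\le B$ and $y(0)=\bar H$ that has the following property. For real $z\in(0,\varrho/2)$, the vector $y(z)$ is real and*

$$
\big\|y(\psi(z))-z^qH-(1-z^q)T(y(z))\big\|\le z^q(8B/\ell)^n. \tag{B.2}
$$

*Proof.* Let $\epsilon=\varrho/(2n)$ and $D_i=\{|z|<\varrho-i\epsilon\}$ for $i=0,\dots,n$. Write $\|\cdot\|_i$ for the supremum norm on $D_i$.

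The Taylor coefficients of $(1+w)^{-1/q}$ have modulus at most $1$. Hence $|(1+w)^{-1/q}-1|\le2|w|$ for $|w|\le\frac12$. Since $\ell\ge16$, we obtain

$$
|\psi(z)-z|\le\frac{2|z|^{q+1}}{\lambda}\le\frac\epsilon2\qquad(z\in D_0).
$$

For a bounded holomorphic map $v$ on $D_i$, with $i<n$, define

$$
(\Delta v)(z)=\frac{v(z)-v(\psi(z))}{z^q}\qquad(z\in D_{i+1},\ z\ne0).
$$

The segment from $z$ to $\psi(z)$ lies in $D_i$, at distance greater than $\epsilon/2$ from its boundary. On this segment Cauchy's estimate gives $\|v'\|\le2\|v\|_i/\epsilon$. Therefore

$$
\|(\Delta v)(z)\|\le\frac{2|z|}{\ell n}\cdot\frac{4n}{\varrho}\|v\|_i=\frac8\ell\cdot\frac{|z|}{\varrho}\|v\|_i.
$$

Thus $\Delta v$ extends holomorphically to $D_{i+1}$, and

$$
(\Delta v)(0)=0,\qquad\|\Delta v\|_{i+1}\le\frac8\ell\|v\|_i. \tag{B.3}
$$

Set $y_{-1}=0$, and define successively

$$
y_i(z)=F\big(z,(\Delta y_{i-1})(z)\big)\quad\text{on }D_i,\qquad i=0,\dots,n-1.
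$$

By induction these maps are well defined, holomorphic and bounded by $B$, since (B.3) gives $\|\Delta y_{i-1}\|_i\le8B/\ell\le\varrho/2$. They satisfy $y_i(0)=F(0,0)=\bar H$. They are real for real $z>0$, because then $0<\psi(z)<z$.

The operator $\Delta$ is linear, so (B.1) and (B.3) give

$$
\|y_i-y_{i-1}\|_i\le B(8B/\ell)^i,\qquad i=0,\dots,n-1.
$$

Let $y=y_{n-1}$ and $p=\Delta(y_{n-2}-y_{n-1})$. One more use of (B.3) gives $\|p\|_n\le(8B/\ell)^n$.

Now let $z\in(0,\varrho/2)$ and $\tau=z^q$. By Definition 4.1 and (4.1),

$$
y(z)=\tau\big(H+(\Delta y_{n-2})(z)\big)+(1-\tau)T(y(z)).
$$

By the definition of $\Delta$, we also have $y(\psi(z))=y(z)-\tau(\Delta y_{n-1})(z)$. Together these give

$$
y(\psi(z))=\tau H+(1-\tau)T(y(z))+\tau p(z),
$$

which proves (B.2). ∎

**Lemma B.2.** *Let $\zeta_s=z_{\ell^2s}$ for $s=2n,\dots,3n$. Then $\sum_s\omega_sp(\zeta_s)=p(0)$ for every polynomial $p$ of degree at most $n$, and $\sum_s|\omega_s|\le(25q)^n$.*

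*Proof.* Since $\zeta_s/\zeta_r=(r/s)^{1/q}$, we have $\omega_s=\prod_{r\ne s}\zeta_r/(\zeta_r-\zeta_s)$. These are the values at $0$ of the Lagrange basis polynomials for the $n+1$ nodes, which proves the first claim.

The ratios $r/s$ lie in $[2/3,3/2]$, where the derivative of $t^{1/q}$ is at least $2/(3q)$. Hence

$$
|1-(r/s)^{1/q}|\ge\frac{2|r-s|}{9qn}.
$$

Using $n!\ge(n/\mathrm e)^n$, we conclude that

$$
\sum_s|\omega_s|\le\Big(\frac{9qn}2\Big)^n\sum_{i=0}^n\frac1{i!\,(n-i)!}=\frac{(9qn)^n}{n!}\le(9\mathrm e\,q)^n\le(25q)^n.\qquad∎
$$

*Proof of Theorem 4.3.* Set

$$
c_0=25q\,\big(2B/\varrho+9B+\|H\|\big).
$$

If $\ell\ge c_0^q$, then $\ell\ge16B/\varrho$, and $z_j\le\ell^{-1/q}\le\varrho/4$ throughout the run. Let $y$ be given by Lemma B.1, and put $e_j=\|S_j-y(z_j)\|$. By (B.2) and nonexpansiveness,

$$
e_{j+1}\le(1-\tau_j)e_j+\tau_j(8B/\ell)^n.
$$

At the initial index $j_0=\ell^2n$ we have $e_{j_0}\le\|H\|+B$. For $j\ge2j_0$,

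$$
\prod_{i=j_0}^{j-1}(1-\tau_i)\le\exp\Big(-\lambda\sum_{i=j_0}^{2j_0-1}\frac1i\Big)\le2^{-\ell n}.
$$

Consequently, for $s=2n,\dots,3n$,

$$
\|S_{\ell^2s}-y(\zeta_s)\|\le(8B/\ell)^n+(\|H\|+B)\,2^{-\ell n}. \tag{B.4}
$$

Let $p_n$ be the Taylor polynomial of $y$ at $0$ of degree $n$, so that $p_n(0)=\bar H$. Since $2\zeta_s/\varrho\le\frac12$, Cauchy's estimates give

$$
\|y(\zeta_s)-p_n(\zeta_s)\|\le B\sum_{i>n}(2\zeta_s/\varrho)^i\le B\big(2\ell^{-1/q}/\varrho\big)^n. \tag{B.5}
$$

By Lemma B.2,

$$
E(H,q,\ell,n)-\bar H=\sum_s\omega_s\big(S_{\ell^2s}-p_n(\zeta_s)\big).
$$

We combine (B.4) and (B.5), using $B\ge1$ and $2^{-\ell}\le\ell^{-1}\le\ell^{-1/q}$. This yields

$$
\|E(H,q,\ell,n)-\bar H\|\le(25q)^n\ell^{-n/q}\Big[(2B/\varrho)^n+(8B)^n+(\|H\|+B)^n\Big]\le\big(c_0\ell^{-1/q}\big)^n.\qquad∎
$$

## Appendix C. Proofs of Theorems 4.4 and 4.5

*Proof of Theorem 4.4.* A nonzero polynomial cannot vanish on all of $\mathbb Z^d$. By Proposition 4.2 and Theorem 4.3, the enumeration therefore contains a triple with

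$$
\|E(H,q,\ell,n)-\bar H\|\le2^{-n}\qquad\text{for all }n\ge1.
$$

For this triple, $\|W'-W\|\le2^{-2n}+2^{-n}$ and $\|W'-T(W')\|\le2\cdot2^{-2n}$. So (3.3) always holds, and Algorithm 2 cannot pass this triple. It follows that some triple is final.

The final triple may come earlier in the enumeration. We use only the fact that it passes every test. For this triple put $W_m=E(H,q,\ell,m)$, $m=1,2,4,\dots$. By (3.3), the $W_m$ converge to a point $\bar Z$, with

$$
\|W_m-\bar Z\|\le\sum_{i\ge0}2^{2-2^im}\le2^{3-m}.
$$

Also $\|W_m-T(W_m)\|\to0$. Hence $\bar Z\in\operatorname{Fix}T$ and $\|T(W_m)-\bar Z\|\le2^{3-m}$.

For $m\ge2$, the candidate $T(W_m)$ is released at evaluation number

$$
k_0+2\ell^2(1+2+4+\dots+m)+\log_2m\le k_0+5\ell^2m.
$$

If $k\ge k_0+10\ell^2$, then $Z^{(k)}=T(W_m)$ for some $m\ge2$. The candidate $T(W_{2m})$ has not yet been released, so $k<k_0+10\ell^2m$. Thus $m>(k-k_0)/(10\ell^2)$, which gives the stated bound. ∎

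*Proof of Theorem 4.5.* By Proposition 2.1, Theorem 4.4 applies to the map (2.2). All candidates are positive semidefinite, and $f$ is Lipschitz on bounded sets. So there are $\bar Z\in\mathcal X_\star$, $C>0$ and $w\in(0,1)$ such that, for all large $k$,

$$
\|Z^{(k)}-\bar Z\|\le Cw^k,\qquad h(Z^{(k)})-h_\star\le Cw^k.
$$

Let $k'\le k$ be the evaluation at which $Z^{(k)}$ was released. Step 3 of Algorithm 3 ensures $h(X_{k'})\le h(Z^{(k)})$, whether or not the candidate is used. The steps from $X_{k'}$ to $X_k$ satisfy (3.1). Hence, for all large $k$,

$$
h(X_k)-h_\star\le Cw^k. \tag{C.1}
$$

For the iterates we distinguish two cases.

**Case I: no candidate of the final triple is used.** Then (3.1) holds for all large $k$. With (C.1) it gives $\|X_{k+1}-X_k\|\le\sqrt{C/a}\,w^{k/2}$. Summing, we see that $X_k$ converges linearly to some $\bar X\succeq0$, and $\bar X\in\mathcal X_\star$ by (C.1).

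**Case II: some candidate of the final triple is used.** Then all later candidates are used, so $X_{k'}=Z^{(k)}$ for large $k$. By the Cauchy–Schwarz inequality and (3.1),

$$
\|X_k-Z^{(k)}\|^2\le k\sum_{i=k'}^{k-1}\|X_{i+1}-X_i\|^2\le\frac ka\big(h(Z^{(k)})-h_\star\big)\le\frac Ca\,k\,w^k.
$$

Thus $X_k$ converges linearly to $\bar X=\bar Z$, with any ratio $w_2\in(\sqrt w,1)$.

Enlarging the constants covers the finitely many remaining indices. ∎

## Appendix D. Proof of Proposition 5.1

All iterates are real. Let $x_k$ be the off-diagonal entry of $X_k$, and let $y_k$ be that of the point $Y_k$ used in the accepted step. With step size $1$,

$$
X_{k+1}=\Pi\begin{pmatrix}1&y_k\\y_k&0\end{pmatrix},\qquad x_{k+1}=\phi(y_k),\qquad\phi(y)=\frac y2\Big(1+\frac1{\sqrt{1+4y^2}}\Big).
$$

For $y\ge0$ we have $y-y^3\le\phi(y)\le y$. Put $v_0=0$ and $v_k=x_{k-1}-x_k$ for $k\ge1$. Then $y_k=x_k-\beta_kv_k$ with $0\le\beta_k\le\bar\beta$.

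We show by induction that $0<x_k\le x_0$ and $0\le v_k\le\kappa x_k^3$. This holds at $k=0$. If it holds at $k$, then $\kappa x_k^2\le1/(3\kappa)<1$, so $0<y_k\le x_k$. Consequently

$$
0\le v_{k+1}=\beta_kv_k+y_k-\phi(y_k)\le(\bar\beta\kappa+1)x_k^3=(\kappa-1)x_k^3.
$$

It follows that $x_k\ge x_{k+1}\ge x_k\big(1-\frac1{3\kappa}\big)$, and so $x_{k+1}^3\ge(1-1/\kappa)x_k^3$. Hence $v_{k+1}\le\kappa x_{k+1}^3$, which completes the induction.

We now have

$$
x_{k+1}^{-2}-x_k^{-2}=\frac{v_{k+1}(x_k+x_{k+1})}{x_k^2x_{k+1}^2}\le2\kappa.
$$

Therefore $x_k^2\ge(x_0^{-2}+2\kappa k)^{-1}$, which proves the first bound.

Since $h(X_k)\le h(X_0)$, we have $(X_k)_{11}\le2$. Positive semidefiniteness then gives $(X_k)_{22}\ge x_k^2/2$. Thus $h(X_k)-h_\star\ge x_k^4/8$, which proves the second bound. ∎
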